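# Global Exponential Stability from Lie-bracket Approximations: A Short Proof and a Missing Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Weber, Gharesifard and Ebenbauer transfers global uniform exponential stability from a Lie-bracket system to the underlying input-affine system at high dither frequency. It assumes that the vector fields and certain of their derivatives are globally Lipschitz and vanish at the origin, and that pairs of dithers satisfy an interaction condition. We give a short, self-contained proof based on one integration by parts over one dither period. We add one hypothesis, on triples of dither powers, which the original proof uses tacitly and which is void when all powers are below $2/3$. A linear example shows that the theorem is false without it. Under these hypotheses, the overshoot and decay rate can be taken arbitrarily close to those of the Lie-bracket system.

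## I. Introduction

We study systems driven by fast periodic inputs,

$$\dot x(t)=f_0(t,x(t))+\sum_{i=1}^l\omega^{p_i}u_i(\omega t)\,f_i(t,x(t)),\tag{S}$$

where $x(t)\in\mathbb R^n$, $\omega>0$ and $p_i\in(0,1)$. Let $\partial_1$ and $\partial_2$ denote derivatives in time and state, and put $\mathcal L_fg=\partial_2g\cdot f$ and $[f,g]=\mathcal L_fg-\mathcal L_gf$. The *Lie-bracket system* of (S) is

$$\dot{\bar x}(t)=\bar f(t,\bar x(t)),\qquad \bar f:=f_0+\lim_{\omega\to\infty}\sum_{1\le i<j\le l}\gamma_{ij}(\omega)\,[f_i,f_j],\tag{LBS}$$

where $T:=2\pi/\omega$ and

$$\gamma_{ij}(\omega):=\frac{\omega^{p_i+p_j}}{T}\int_0^T\!\!\int_0^\theta u_j(\omega\theta)\,u_i(\omega\tau)\,d\tau\,d\theta.\tag{1}$$

The use of integration by parts to extract brackets from oscillating inputs goes back to Kurzweil and Jarník [2], and was developed for brackets of any order in [3]. Dürr, Stanković, Ebenbauer and Johansson [4] obtained semi-global practical stability for $p_i=1/2$, and Labar [5] treated general powers. Suttner [6] transferred local exponential stability, using an approximation error proportional to the distance from the stable set. Abdelgalil and Poveda [7] obtained global practical stability from a near-identity change of coordinates and a Lyapunov function.

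The global exponential result, for globally Lipschitz data vanishing at the origin, is due to Weber, Gharesifard and Ebenbauer [1, Theorem 2]. Their proof is the only one we know. It imports a third-order functional expansion from [5], introduces nine remainder expressions, estimates the terms in twelve lemmas, and closes an exit-time argument by contradiction.

The present work replaces all of this by a three-line computation, displayed in (8) below. We do not expand the solution. We show instead that, along a solution of (S), the defect $\dot x-\bar f(t,x)$ has a small mean over each period. Grönwall's inequality and an iteration then finish the proof.

One correction is unavoidable. **As printed, [1, Theorem 2] is false for general powers $p_i\in(0,1)$**, as Section III shows. We prove it under Assumption 4 below, which states what its original proof takes for granted. If all $p_i<2/3$, and in particular for the usual choice $p_i=1/2$, our hypotheses are exactly those of [1].

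## II. Main Results

We abbreviate $f_{ij}:=\mathcal L_{f_j}f_i$ and $f_{ijm}:=\mathcal L_{f_m}f_{ij}$, so that $[f_i,f_j]=f_{ji}-f_{ij}$. The first three assumptions are those of [1].

**Assumption 1 (Dithers).** Each $u_i:\mathbb R\to[-1,1]$ is measurable and $2\pi$-periodic, and has zero mean.

**Assumption 2 (Vector fields).** There is an $L>0$ such that, for all $i,j,m\in\{0,\dots,l\}$, the maps

$$f_i,\qquad\partial_1f_i,\qquad f_{ij},\qquad\partial_1f_{ij},\qquad f_{ijm}$$

are continuous in $t$, globally $L$-Lipschitz in $x$, and zero at $x=0$.

As in [1], the derivatives need only exist for almost every $x$. Time derivatives exist for all $t$ when $x$ lies outside a null set, and Lie derivatives exist almost everywhere for each $t$. Each map is identified with its continuous extension to $\mathbb R\times\mathbb R^n$, and is bounded in norm by $L\|x\|$. In particular, (S) has unique, globally defined Carathéodory solutions.

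**Assumption 3 (Interaction of pairs).** For $i,j\in\{1,\dots,l\}$ with $p_i+p_j>1$, either $\gamma_{ij}\equiv0$ or $[f_i,f_j]\equiv0$.

**Assumption 4 (Interaction of triples).** For $i,j,m\in\{1,\dots,l\}$ with $p_i+p_j+p_m\ge2$, we have $f_{ijm}\equiv0$.

Assumption 4 is not stated in [1], but is used in Lemma 12 there. That lemma concerns a sum of terms carrying the factors $\omega^{p_i+p_j+p_m}f_{ijm}$, and its bound accounts only for triples with $p_i+p_j+p_m<2$. A clause for the remaining triples, written for $\mathcal L_{\mathcal L_{f_m}f_j}f_i$, appears in the same authors' earlier note [8, Assumption 3], which follows [5].

Let $p^\star$ be the smallest positive number among

$$1-p_i,\qquad 1-p_i-p_j,\qquad 2-p_i-p_j-p_m\qquad(1\le i,j,m\le l),$$

and put

$$C:=2\pi^2(l+1)^3L,\qquad K:=\pi l^2L.$$

In both theorems, $x$ and $\bar x$ denote the solutions of (S) and (LBS) with $x(t_0)=\bar x(t_0)=x_0$.

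**Theorem 1 (Approximation on finite intervals).** *Let Assumptions 1–4 hold. Let $t_f>0$ and $\bar\Lambda\ge1$ be such that $\|\bar x(t)\|\le\bar\Lambda\|x_0\|$ on $[t_0,t_0+t_f]$ for all $t_0$ and $x_0$. Given $D>0$, set*

$$\omega^\star:=\max\Big\{1,\ \big(C(1+t_f)\,e^{Kt_f}\,(1+\bar\Lambda/D)\big)^{1/p^\star}\Big\}.\tag{2}$$

*Then, for all $\omega>\omega^\star$, $t_0\in\mathbb R$ and $x_0\ne0$,*

$$\|x(t)-\bar x(t)\|<D\|x_0\|\qquad\text{for } t\in[t_0,t_0+t_f].$$

The proof is in Appendix B. The threshold (2) is no larger than the one in [1, (4e)] whenever $L\ge1$ and $D\le\bar\Lambda$. Iterating Theorem 1 gives the main result.

**Theorem 2 (Global uniform exponential stability).** *Let Assumptions 1–4 hold. Suppose that $\bar\alpha\ge1$ and $\bar\beta>0$ satisfy*

$$\|\bar x(t)\|\le\bar\alpha\,e^{-\bar\beta(t-t_0)}\|x_0\|$$

*for all $t_0\in\mathbb R$, $x_0\in\mathbb R^n$ and $t\ge t_0$. Then for every $\alpha>\bar\alpha$ and every $\beta\in(0,\bar\beta)$ there is an $\omega^\star$ such that*

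$$\|x(t)\|\le\alpha\,e^{-\beta(t-t_0)}\|x_0\|\tag{3}$$

*for all $\omega>\omega^\star$, $t_0\in\mathbb R$, $x_0\in\mathbb R^n$ and $t\ge t_0$.*

The proof is in Appendix B, and gives $\omega^\star$ explicitly through (2).

## III. Example

One linear system shows that Assumption 4 cannot be dropped and that the range of constants in Theorem 2 cannot be enlarged.

**System Dynamics.** Fix $p\in(0,1)$. On $\mathbb C^3\cong\mathbb R^6$, let $Az=(z_2,z_3,0)$ and $Bz=(0,0,z_1)$, and consider

$$\dot z=-\tfrac12z+\omega^p\big(e^{\mathrm i\omega t}Az+e^{-2\mathrm i\omega t}Bz\big).\tag{4}$$

This is (S) with $l=4$, all $p_i=p$, drift $f_0=-z/2$, and

$$(f_1,\dots,f_4)=(Az,\ \mathrm iAz,\ Bz,\ -\mathrm iBz),\qquad (u_1,\dots,u_4)(s)=(\cos s,\ \sin s,\ \cos2s,\ \sin2s).$$

**Expected Results.** Assumptions 1 and 2 hold with $L=1$. We have $[f_1,f_2]=[f_3,f_4]=0$. For $i\in\{1,2\}$ and $j\in\{3,4\}$, orthogonality of different harmonics gives $\gamma_{ij}=\gamma_{ji}=0$. Hence Assumption 3 holds, and (LBS) is $\dot{\bar z}=-\bar z/2$, with $\bar\alpha=1$ and $\bar\beta=1/2$. The statement in [1] therefore predicts exponential stability for every $p$ and all large $\omega$. Our Theorem 2 applies when $p<2/3$.

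**Observations.** System (4) has an explicit solution, which yields the following.

**Proposition 1.** *Let $\omega\ge1$.*

1. *If $p\ge2/3$, then (4) has an exponentially growing solution.*
2. *If all solutions of (4) satisfy (3), then $\alpha>\bar\alpha$ and $\beta<\bar\beta$.*

The proof is in Appendix B. The instability is a third-order resonance, of the kind exploited by the second-order Lie-bracket approximations of [9].

## IV. Discussion and Outlook

Three features keep the argument short.

- All vector fields are evaluated on the actual trajectory. No functional expansion is needed, and neither are the terms that compare a frozen state with a moving one.
- The primitive of a dither vanishes at both ends of a period, so our one integration by parts has no boundary terms. In place of a second one, we use that the mean of a product is close to the product of the means when one factor hardly varies. This avoids the higher-order correction terms of [3], [6] and the change of coordinates of [7].
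- The defect estimate is linear in $\max\|x\|$, so this quantity can be absorbed at the end. No exit time or Lyapunov function is needed.

The ingredients are classical. The closest work in method is [4], where integration by parts is combined with periodic averaging estimates for $C^2$ fields on bounded sets. Averaging the exact equation over one period is also the starting point of [10]. The passage from contraction over a finite horizon to exponential stability is standard [11], and is the one used in [1] and [6]. Our contribution is the reduction of the approximation argument to (8), together with the example and the range of constants.

Section IV of [1] asks whether (3) holds in general with $\alpha=\bar\alpha$ and $\beta=\bar\beta$. Under Assumptions 1–4, Theorem 2 comes arbitrarily close to both values. Proposition 1 shows that neither can be attained in general, even for $p_i=1/2$.

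We do not claim that Assumption 4 is necessary for each individual system. It would be of interest to replace it by a condition on iterated brackets at the same low regularity.

## Appendix A: Auxiliary Results

Let Assumptions 1–4 hold, let $\omega\ge1$, and put $\varepsilon:=\omega^{-p^\star}$. With $v_0:=1$ and $v_i(t):=\omega^{p_i}u_i(\omega t)$, system (S) reads $\dot x=\sum_{m=0}^lv_mf_m$, and $|v_m|\le\omega\varepsilon$ for all $m$.

Given a period $J=[s,s+T]$, let $\langle\cdot\rangle$ denote the mean over $J$, and put $V_i(t):=\int_s^tv_i$ for $i\ge1$. Then $V_i$ is $T$-periodic and vanishes at both ends of $J$, and

$$|V_i|\le\pi\omega^{p_i-1},\qquad\langle V_iv_j\rangle=\gamma_{ij},\qquad\gamma_{ij}=-\gamma_{ji}\qquad(i,j\ge1).\tag{5}$$

The bound holds because every point of $J$ is within $T/2$ of an endpoint. The second relation is (1) when $s=0$, and changing $s$ adds a constant to $V_i$, which is immaterial since $\langle v_j\rangle=0$. The third follows from $\langle\frac d{dt}(V_iV_j)\rangle=0$.

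In particular, $|\gamma_{ij}|\le\pi\omega^{p_i+p_j-1}$. Rescaling (1) gives $\gamma_{ij}(\omega)=\omega^{p_i+p_j-1}\gamma_{ij}(1)$, so by Assumption 3,

$$\bar f=f_0+\sum_{i<j,\ p_i+p_j=1}\gamma_{ij}\,[f_i,f_j].\tag{6}$$

Thus $\bar f$ vanishes at $x=0$ and is Lipschitz in $x$ with constant $L+\pi l(l-1)L\le K$.

The first lemma is the ordinary chain rule when the fields are smooth. It needs a proof only because Assumption 2 allows exceptional null sets.

**Lemma 1 (Chain rule).** *Let $g$ be one of the maps $f_i$, $f_{ij}$, and let $x$ solve (S). Then $t\mapsto g(t,x(t))$ is locally absolutely continuous, and almost everywhere its derivative is*

$$\dot g=\partial_1g+\sum_{m=0}^lv_m\,\mathcal L_{f_m}g.$$

**Lemma 2 (Integrated defect).** *Let $x$ solve (S), let $t_0\le t_1$, and let $\|x\|\le M$ on $[t_0,t_1]$. Then*

$$\Big\|\int_{t_0}^{t_1}\big(\dot x(t)-\bar f(t,x(t))\big)\,dt\Big\|\le C\varepsilon M\,(1+t_1-t_0).\tag{7}$$

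## Appendix B: Proofs

### A. Proofs of Main Results

**Proof of Theorem 1.** Let $E$ be the maximum of $\|x-\bar x\|$ on $[t_0,t_0+t_f]$. On this interval $\|x\|\le M:=E+\bar\Lambda\|x_0\|$, and

$$x(t)-\bar x(t)=\int_{t_0}^t\big(\dot x-\bar f(\tau,x)\big)\,d\tau+\int_{t_0}^t\big(\bar f(\tau,x)-\bar f(\tau,\bar x)\big)\,d\tau.$$

By Lemma 2, the first integral has norm at most $C\varepsilon M(1+t_f)$. Since $\bar f$ is $K$-Lipschitz, Grönwall's inequality gives

$$E\le\delta\,(E+\bar\Lambda\|x_0\|),\qquad\delta:=C\varepsilon(1+t_f)e^{Kt_f}.$$

For $\omega>\omega^\star$ we have $\delta<D/(D+\bar\Lambda)$. Hence $E\le\frac{\delta}{1-\delta}\bar\Lambda\|x_0\|<D\|x_0\|$. ∎

**Proof of Theorem 2.** Take $\omega^\star$ from Theorem 1 with

$$\bar\Lambda=\bar\alpha,\qquad t_f=\frac{\ln\alpha}{\bar\beta-\beta},\qquad D=(\alpha-\bar\alpha)e^{-\bar\beta t_f},$$

and let $\omega>\omega^\star$. For $s\ge t_0$, compare $x$ with the solution of (LBS) that starts from $x(s)$ at time $s$. For $\tau\in[0,t_f]$ this gives

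$$\|x(s+\tau)\|\le(\bar\alpha e^{-\bar\beta\tau}+D)\,\|x(s)\|\le\alpha e^{-\bar\beta\tau}\|x(s)\|,$$

which also holds trivially if $x(s)=0$. At $\tau=t_f$ the last factor is $\alpha e^{-\bar\beta t_f}=e^{-\beta t_f}$. Writing $t=t_0+kt_f+\tau$ with $k\in\mathbb N_0$ and $\tau\in[0,t_f)$, we obtain

$$\|x(t)\|\le\alpha e^{-\bar\beta\tau}e^{-\beta kt_f}\|x_0\|\le\alpha e^{-\beta(t-t_0)}\|x_0\|.\qquad∎$$

### B. Proofs of Auxiliary Results

**Proof of Lemma 1.** We use Friedrichs' commutator argument [12]. Let $g_\eta=g*\rho_\eta$ be the mollification of $g$ in $x$ at radius $\eta$. Then $g_\eta$ is $C^1$, with $\partial_kg_\eta=(\partial_kg)*\rho_\eta$ for $k=1,2$. Moreover,

$$\big(\mathcal L_{f_m}g_\eta-(\mathcal L_{f_m}g)*\rho_\eta\big)(t,x)=\int\partial_2g(t,y)\,\big(f_m(t,x)-f_m(t,y)\big)\,\rho_\eta(x-y)\,dy$$

has norm at most $L^2\eta$. Mollification changes an $L$-Lipschitz map by at most $L\eta$. Therefore $g_\eta$, $\partial_1g_\eta$ and $\mathcal L_{f_m}g_\eta$ converge uniformly to $g$, $\partial_1g$ and $\mathcal L_{f_m}g$. Write the chain rule for $g_\eta(t,x(t))$ in integral form and let $\eta\to0$. ∎

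**Proof of Lemma 2.** All fields are evaluated at $(t,x(t))$, so each map in Assumption 2 has norm at most $LM$. Sums run over $1,\dots,l$. On a period $J\subset[t_0,t_1]$, integration by parts gives the equality in the first line of

$$\begin{aligned}
\langle\dot x-f_0\rangle&=\sum_i\langle v_if_i\rangle=-\sum_i\langle V_i\dot f_i\rangle\\
&\overset{\text{(a)}}{\approx}-\sum_{i,j}\langle V_iv_jf_{ij}\rangle\overset{\text{(b)}}{\approx}-\sum_{i,j}\gamma_{ij}\langle f_{ij}\rangle\\
&=\sum_{i<j}\gamma_{ij}\big\langle[f_i,f_j]\big\rangle\overset{\text{(c)}}{\approx}\langle\bar f-f_0\rangle.
\end{aligned}\tag{8}$$

The equality in the last line is the antisymmetry in (5). The three errors are bounded as follows.

**(a)** By Lemma 1, the omitted terms are $\langle V_i(\partial_1f_i+f_{i0})\rangle$. Since $|V_i|\le\pi\varepsilon$, they total at most $2\pi l\,\varepsilon LM$.

**(b)** By (5), the error for the pair $(i,j)$ is $\big\langle V_iv_j\,(f_{ij}-\langle f_{ij}\rangle)\big\rangle$. By Lemma 1, its norm is at most

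$$\pi\omega^{p_i+p_j-1}\int_J\|\dot f_{ij}\|\,dt=2\pi^2\omega^{p_i+p_j-2}\Big\langle\Big\|\partial_1f_{ij}+f_{ij0}+\sum_mv_mf_{ijm}\Big\|\Big\rangle.$$

We have $\omega^{p_i+p_j-2}\le\omega^{p_i-1}\le\varepsilon$. By Assumption 4, for each $m$ either $f_{ijm}\equiv0$ or $\omega^{p_i+p_j-2}|v_m|\le\varepsilon$. The $l^2$ pairs thus total at most $2\pi^2l^2(l+2)\,\varepsilon LM$.

**(c)** By (6) and Assumption 3, only pairs with $p_i+p_j<1$ contribute to the error. For these $|\gamma_{ij}|\le\pi\varepsilon$, so they total at most $\pi l^2\,\varepsilon LM$.

Adding the three bounds gives $\|\langle\dot x-\bar f\rangle\|\le C\varepsilon M$.

Now divide $[t_0,t_1]$ into whole periods and a final interval shorter than $T$. The whole periods contribute at most $C\varepsilon M(t_1-t_0)$ to the integral in (7). On the final interval, $\|\dot x\|\le(l+1)\omega\varepsilon LM$ and $\|\bar f\|\le KM\le\omega\varepsilon KM$. It therefore contributes at most $2\pi\varepsilon\big((l+1)L+K\big)M\le C\varepsilon M$. ∎

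### C. Proof of the Example Result

**Proof of Proposition 1.** Let $\mu$ be the positive root of $\mu(\mu^2+\omega^2)=\omega^{3p}$. Substitution shows that

$$z(t)=e^{(\mu-1/2)t}\Big(\frac{\omega^pe^{\mathrm i\omega t}}{\mu+\mathrm i\omega},\ \ 1,\ \ \frac{\omega^{2p}e^{-\mathrm i\omega t}}{\mu^2+\omega^2}\Big)$$

solves (4). It satisfies $\|z(t)\|=e^{(\mu-1/2)t}\|z(0)\|$.

If $p\ge2/3$, then $\frac12(\frac14+\omega^2)<\omega^2\le\omega^{3p}$. Hence $\mu>1/2$, which proves the first claim.

For any $p$, estimate (3) applied to this solution forces $\beta\le\frac12-\mu<\bar\beta$. The solution with $z(0)=(1,1,1)$ has $\dot z(0)=(\omega^p-\frac12)z(0)$. Its norm initially increases, which forces $\alpha>1=\bar\alpha$. ∎
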